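# Hypothesis-Free Inference of Boolean Cancer Progression Models: Generic Identifiability, and Smoothed Polynomial Time at Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that progression models with arbitrary Boolean patterns of bounded arity can be inferred from noisy cross-sectional data in smoothed polynomial time, with no input hypotheses.

**Motivation:** In the model behind the CAPRI algorithm, a genomic event occurs with some probability, its *label*, whenever a logical *pattern* of earlier events holds. CAPRI finds disjunctive and exclusive patterns only if the user proposes them. We ask which patterns the data determine, and whether they can be found efficiently without such help.

**Results:** Assume that all events are observed and that each can occur. For almost all labels, the distribution of genotypes determines the model up to rewriting its patterns and exchanging certain mutually exclusive events.

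If every pattern involves at most a fixed number of events and the labels are randomly perturbed, a polynomial-time algorithm returns a model that is close to the truth in total variation. It tolerates uniform noise, whose rate may be unknown if some pattern fails with non-negligible probability. If no possible configuration of a few events is too rare, it recovers the patterns exactly, up to the ambiguity above.

The total variation guarantee extends to all binary Bayesian networks of bounded in-degree with one perturbed scalar per node, without positivity or faithfulness. For worst-case labels, finding an accurate Boolean model is NP-hard under randomized reductions.

## 1 Introduction

A cross-sectional study records one genotype per tumor. From these snapshots one hopes to learn which combinations of alterations enable, or prevent, later ones. Ramazzotti et al. [1] described such combinations by propositional formulas. Their algorithm, CAPRI, can therefore express mutual exclusivity as well as co-occurrence.

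Formulas other than conjunctions must, however, be supplied in advance. The alternative considered in [1] is to supply all formulas on the $n$ events, at cost $O(2^{2^n})$. Corollary 1 of that paper asserts that the true patterns are then recovered in the limit of infinite data. This cannot always hold, since different patterns can generate the same data (Section 4).

We determine the extent of this ambiguity for generic labels. For patterns of bounded arity and randomly perturbed labels, we also replace the exhaustive search by a polynomial-time algorithm. Both results come from one observation: lowering the label of a *last* event to zero erases that event and changes nothing else.

### 1.1 State of the Art

Tree models have reconstruction guarantees, including some under noise [2, 3, 4]. Conjunctive Bayesian networks have an explicit maximum likelihood estimate for clean data [5], and are fitted by simulated annealing for noisy data [6]. PMCE [7] searches over AND, OR and XOR patterns without hypotheses. It uses Markov chain Monte Carlo and gives no polynomial bound on the time needed to find the model.

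For general Bayesian networks, polynomially many samples suffice at bounded in-degree if exponential time is allowed, while finding a network with few parameters is NP-hard [8, 9]. The polynomial-time method of [10] also bounds the out-degree, and returns a factor graph. Finite-sample guarantees for the PC algorithm assume strong faithfulness, which is restrictive [11]. Progression models fit these results poorly. Their tables contain zeros and tied entries, one event may have many children, and Markov equivalence discards the directional information carried by the zeros.

We use several earlier ideas.

- Recursive elimination of removable variables appears in [12], under faithfulness.
- Equivalence is described by local moves for DAGs in [13] and for staged trees in [14]. Our exchange is a move of this kind. Our templates are the stage partitions of that literature, with one stage reserved for zeros.
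- Smoothed analysis comes from [15]. It was applied to learning with one perturbed parameter per variable in [16, 17].
- Estimating a noise rate by removing as much noise as possible is in the spirit of [18].

The new ingredients are the deletion test of Section 3 and an analysis in which errors do not compound across the $n$ eliminations.

## 2 Approach

**Progression networks.** Let $G=[n]=\{1,\dots,n\}$ be the set of events and $X\in\{0,1\}^n$ the genotype. A *network* consists of a linear order on $G$ and, for each event $j$, a *label* $\alpha_j\in[0,1]$ and a *table* $f_j:\{0,1\}^n\to[0,1]$ that depends only on earlier events. Its law $P$ is defined by

$$P(X_j=1\mid\text{earlier events})=\alpha_j f_j(X). \tag{1}$$

The network has *arity* $k$ if every table depends on at most $k$ events. It has $r$ *levels* if every table takes at most $r$ nonzero values.

The network is *Boolean* if every table is a formula $\varphi_j$ with values in $\{0,1\}$, called the *pattern* of $j$. This is the model of [1], with the convention of [5] that an absent event contributes a factor $1-\alpha_j$ only when its pattern holds. Boolean networks have $r=1$. Taking $r=2^k$ gives every binary Bayesian network of in-degree at most $k$.

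**Noise.** As in [1], each entry of $X$ is independently replaced by a fair coin with probability $\nu<1$. We see $m$ independent copies of the result $Y$.

**Deleting a last event.** Suppose that a polynomial identity holds among the joint probabilities of a few events, of which $v$ comes last. If it holds at a random value of $\alpha_v$, then almost surely it holds at every value, including zero. The identity therefore survives when $X_v$ is replaced by $0$. This replacement can be carried out on the data, so an event whose deletion destroys an identity can be recognized as not being last.

## 3 Methods

**Assumptions.** The algorithm is given the constants in the following conditions, but no order, graph or hypotheses.

1. The genotype follows (1), and all events are observed.
2. The network has fixed arity $k\ge1$ and $r\le 2^k$ levels. Its order and tables are otherwise arbitrary.
3. The labels are *$\sigma$-smooth*: given the earlier labels, each has a density bounded by $1/\sigma$. For example, they may be independent and uniform on arbitrary subintervals of $[0,1]$ of length $\sigma$.
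4. We have $1-\nu\ge\mu_0>0$. Either $\nu$ is known, or $P(f_j(X)=0)\ge\theta>0$ for some unspecified $j$.

Some condition like the last is necessary. When all events are independent, noise cannot be distinguished from a change of labels.

**Templates and defects.** A *template* for $j$ is a function $s:\{0,1\}^n\to\{0,\dots,r\}$ that depends on a set $V(s)\subseteq G\setminus\{j\}$ of at most $k$ events. It proposes that $j$ is impossible when $s=0$, and has constant probability on each other level set. For $r=1$ a template is a pattern.

The *true template* $t_j$ numbers the distinct values of $f_j$, giving the number $0$ to the value $0$. For $R\subseteq G$, we write $s|_R$ for the template obtained by setting all arguments outside $R$ to zero.

A *test set* for $j$ is a set $T\subseteq G\setminus\{j\}$ with $|T|\le2k+1$. The *defect* $\Delta(j,s,T)$ is the largest absolute value among the following *terms*:

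$$P(X_j=1,\,s=0),$$

$$P(X_j=1,\,s=\ell,\,X_T=u)\,P(s=\ell)-P(X_j=1,\,s=\ell)\,P(s=\ell,\,X_T=u),$$

where $1\le\ell\le r$ and $u\in\{0,1\}^T$. By (1), $\Delta(j,t_j,T)=0$ whenever $T$ precedes $j$. Let $N=O_k(n^{3k+2})$ be the total number of terms over all triples $(j,s,T)$.

**Data preprocessing.** Each probability above concerns at most $3k+2$ coordinates. We estimate all such probabilities by inverting the noise (Appendix B.1, Step 2). Write $\hat P$ for the estimates, clipped to $[0,1]$, and $\hat\Delta$ for the resulting defects.

**Elimination.** The order is built from last to first.

> **Algorithm 1** (parameters $L\ge2$ and $\eta\ge0$)
>
> 1. Set $R=G$.
> 2. Choose any $j\in R$ and template $s_j$ for $j$, with $V(s_j)\subseteq R$, that pass both of these tests.
>
>    **(A) Fit.** $\hat\Delta(j,s_j,T)\le7L^k\eta$ for every test set $T\subseteq R\setminus\{j\}$.
>
>    **(B) Deletion.** For every $c\in R\setminus\{j\}$, every template $s$ for $c$ with $V(s)\subseteq R$, and every test set $T\subseteq R\setminus\{j,c\}$,
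>    $$\hat\Delta(c,s|_{R\setminus\{j\}},T)\le L\,\hat\Delta(c,s,T)+(L+1)\eta.$$
> 3. Place $j$ after the other members of $R$ and remove it from $R$. Return to step 2 unless $R$ is empty.
> 4. Output the network in which $j$ has probability $0$ when $s_j=0$, and probability $\min\{1,\hat P(X_j=1,s_j=\ell)/\hat P(s_j=\ell)\}$ when $s_j=\ell\ge1$. Use $0$ if the denominator vanishes.

**Complexity, correctness and expressivity.** Under Assumptions 1–4, the algorithm learns the noise-free law in total variation, using polynomial time and sample size (Theorem 1).

The selected event need not be last in the true order, and the tests are only approximate. A naive analysis would lose a factor $L$ at each of the $n$ eliminations. Ours loses $L^{2k}$ in total, because deletions can alter a template at most $k$ times. The chain rule for entropy then adds up the local errors.

## 4 Results and Discussion

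### 4.1 What the data determine

Let $g$ be an initiating event, and compare two Boolean networks:

$$\varphi_j=x_g,\quad\varphi_c=x_g\oplus x_j\qquad\text{and}\qquad\varphi'_c=x_g,\quad\varphi'_j=x_g\oplus x_c.$$

They have the same law whenever $\alpha'_g=\alpha_g$, $\alpha'_c=(1-\alpha_j)\alpha_c$ and $\alpha'_j=\alpha_j/(1-\alpha'_c)$. For labels in $(0,1)$, all four patterns satisfy the temporal priority and probability raising conditions of [1]. No method can return the true patterns in both cases, so Corollary 1 of [1] needs a qualification.

This kind of exchange is the only obstruction. For Boolean networks of any arity in which every event can occur, and for almost all labels, two networks have the same law exactly when rewritings and exchanges connect them (Theorem 3). In particular, an event with no mutually exclusive partner has a uniquely determined label and pattern, up to impossible genotypes.

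Under Assumptions 1–4, Algorithm 1 finds such a network up to this equivalence. Its cost is then also polynomial in $1/\delta$, where $\delta$ is a lower bound on the positive probabilities of configurations of $2k+2$ events (Theorem 2). If the labels lie in $[\gamma,1-\gamma]$ and each event has at most $a$ ancestors, one can take $\delta=\gamma^{(2k+2)(a+1)}$. For fixed $\gamma$, exact recovery is thus polynomial when $a=O(\log n)$.

### 4.2 General Bayesian networks

With $r=2^k$, Theorem 1 covers arbitrary tables, including patterns that admit exceptions. Only $n$ scalars are random, so the zeros and ties in the tables are preserved.

Faithfulness can fail for every choice of labels. For example, let $f_b=(1+x_a)/2$, $f_{b'}=(2-x_a)/2$ and $f_c=x_bx_{b'}$. Then $X_c$ is always independent of its ancestor $X_a$. The theorem still applies.

### 4.3 Worst-case labels

The assumption on the labels cannot simply be dropped. With labels in $\{1/4,1/3,1/2\}$, ordering mutually exclusive events can encode graph coloring. Finding an accurate Boolean network is then NP-hard under randomized reductions, even at arity 12 and without noise (Theorem 4).

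## 5 Conclusions

For fully observed Boolean progression models with generic labels, in which every event can occur, mutual exclusivity is the only source of ambiguity in the patterns. At bounded arity and with perturbed labels, prior hypotheses are not needed for polynomial-time inference.

The results are theoretical. The sample bound grows as $n^{O(k^2)}$, far beyond present cohort sizes, and we have not tested the algorithm on data. Hidden events, timed models and efficient inference at unbounded arity are not covered.

## References

1. D. Ramazzotti, G. Caravagna, L. Olde Loohuis, A. Graudenzi, I. Korsunsky, G. Mauri, M. Antoniotti, B. Mishra. CAPRI: efficient inference of cancer progression models from cross-sectional data. *Bioinformatics*, 2015. arXiv:1408.4224.
2. R. Desper et al. Inferring tree models for oncogenesis from comparative genome hybridization data. *J. Comput. Biol.*, 1999.
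3. A. Szabo, K. Boucher. Estimating an oncogenetic tree when false negatives and positives are present. *Math. Biosci.*, 2002.
4. L. Olde Loohuis et al. Inferring tree causal models of cancer progression with probability raising. *PLoS ONE*, 2014.
5. N. Beerenwinkel, N. Eriksson, B. Sturmfels. Conjunctive Bayesian networks. *Bernoulli*, 2007.
6. M. Gerstung, M. Baudis, H. Moch, N. Beerenwinkel. Quantifying cancer progression with conjunctive Bayesian networks. *Bioinformatics*, 2009.
7. F. Angaroni et al. PMCE: efficient inference of expressive models of cancer evolution with high prognostic power. arXiv:1408.6032.
8. D. M. Chickering, D. Heckerman, C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.
9. A. Bhattacharyya, D. Choo, S. Gayen, D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.
10. P. Abbeel, D. Koller, A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 2006.
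11. C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
12. E. Mokhtarian, S. Akbari, A. Ghassami, N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021.
13. D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
14. C. Görgen, J. Q. Smith. Equivalence classes of staged trees. *Bernoulli*, 2018. arXiv:1512.00209.
15. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
16. A. T. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.
17. G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. 2025.
18. C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. *COLT*, 2013.
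19. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.

## Appendix A. Equivalent models

A *cell* on a set $A\subseteq G$ is a condition $X_A=u$. It is *possible* if it has positive probability. A Boolean network is *non-degenerate* if $0<\alpha_j<1$ and $P(X_j=1)>0$ for every $j$.

**Definition 1 (Equivalence).** Two non-degenerate Boolean networks are *equivalent* if a sequence of the following moves connects them.

- *Rewriting.* Keep the labels. Change the order and patterns so that each new pattern depends only on events that are now earlier, and agrees almost surely with the old pattern.
- *Exchange.* Suppose that $j$ immediately precedes $c$ and $\varphi_c=\varphi_j\wedge\neg x_j$. Swap the two events and set
$$\varphi'_c=\varphi_j,\qquad\varphi'_j=\varphi_j\wedge\neg x_c,\qquad\alpha'_c=(1-\alpha_j)\alpha_c,\qquad\alpha'_j=\frac{\alpha_j}{1-\alpha'_c}.$$

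Both moves are reversible and preserve non-degeneracy and the law. A rewriting leaves the probability of every possible genotype unchanged, and these probabilities already sum to one. On both sides of an exchange, $j$ and $c$ are absent when $\varphi_j$ fails. When it holds, they are mutually exclusive with probabilities $\alpha_j$ and $(1-\alpha_j)\alpha_c$.

**Definition 2 (Stability).** A network is *$L$-stable* if

$$\Delta(j,s|_{G\setminus\{v\}},T)\le L\,\Delta(j,s,T)$$

whenever $v\in V(s)$ is strictly later than $j$, every member of $T$, and every other member of $V(s)$.

## Appendix B. Theorems

In the proofs, events are numbered in their true order. Entropies are in nats.

### B.1 Complexity

**Theorem 1 (Polynomial-time inference).** *Let Assumptions 1 and 2 hold, let $\varepsilon,\beta,\sigma\in(0,1)$, and put $L=(8N/(\sigma\beta))^2$.*

*(i) If the labels are $\sigma$-smooth, the network is $L$-stable with probability at least $1-\beta$.*

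*(ii) Suppose that the network is $L$-stable and Assumption 4 holds. For a suitable $\eta$, with probability at least $1-\beta$ over the data, Algorithm 1 returns a network of arity $k$ with $r$ levels whose law $Q$ satisfies $d_{TV}(P,Q)\le\varepsilon$. The sample size and running time are at most*

$$C_k\,n^{O(k^2)}(\sigma\beta\mu_0)^{-O(k)}(\varepsilon\theta)^{-O(1)},$$

*where $\theta$ is omitted if $\nu$ is known.*

*Proof.* Set

$$\zeta=\Big(\frac{\varepsilon}{2^{k+3}n^2}\Big)^8,\qquad\eta=\frac{\zeta}{8L^{2k}}.$$

The argument also works for any smaller $\zeta>0$, at a cost polynomial in $1/\zeta$.

**Step 1: random labels give stability.** Fix $j,s,T,v$ as in Definition 2, and fix one term of $\Delta(j,s,T)$. Condition on the labels before $v$. Each probability in the term is affine in $\alpha_v$ and does not involve later labels. The term is therefore a polynomial $g(\alpha_v)$ of degree at most two.

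At $\alpha_v=0$ we have $X_v=0$, and the earlier events keep their law. Hence $g(0)$ is the corresponding term of $\Delta(j,s|_{G\setminus\{v\}},T)$.

If $g(0)=0$ there is nothing to prove. Otherwise write $g(t)=g(0)\prod_z(1-t/z)$, where $z$ runs over at most two complex roots. If $t\in[0,1]$ and $|g(t)|<|g(0)|/L$, then some root satisfies $|1-t/z|<L^{-1/2}\le1/2$. This forces $|z|<2$, and so $|t-z|<2L^{-1/2}$.

Such values of $t$ form a set of length at most $8L^{-1/2}$, which has probability at most $\beta/N$. A union bound over the terms proves (i).

**Step 2: removing the noise.** Put $\mu=1-\nu$, $d=3k+2$ and $Z_B(x)=(-1)^{\sum_{i\in B}x_i}$. Then $\mathbb E Z_B(Y)=\mu^{|B|}\mathbb E Z_B(X)$. For a trial value $\tau\in[\mu_0,1]$ and a cell $z$ on a set $A$ with $|A|\le d$, define

$$P_\tau(z)=2^{-|A|}\sum_{B\subseteq A}\tau^{-|B|}Z_B(z)\,\mathbb E Z_B(Y)=\sum_xP(X_A=x)\,q^{|x-z|}(1-q)^{|A|-|x-z|}.$$

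Here $q=(1-\mu/\tau)/2$, and $|x-z|$ is Hamming distance. We have $P_\mu=P$ and $|P_\tau(z)-P(z)|\le d\mu_0^{-d-1}|\tau-\mu|$.

By Hoeffding's inequality, $O_k(\mu_0^{-2d}\kappa^{-2}\log(2n/\beta))$ samples give estimates $\hat P_\tau(z)$ with error below $\kappa$, for all these cells and all $\tau$, with probability at least $1-\beta$. If $\nu$ is known, take $\tau=\mu$ and $\kappa=\eta2^{-d-3}$.

If $\nu$ is unknown, put

$$\theta'=\theta2^{-k},\qquad\xi=\min\{\theta',\ \eta\mu_0^{d+1}2^{-d-3}/d\},\qquad\kappa=\theta'\xi/8.$$

Some table $f_j$ vanishes on a cell $u$ of its arguments with $P(u)\ge\theta'$. The cell $z=(u,X_j=1)$ has probability zero, and its Hamming neighbors have total probability at least $\theta'$. For $\tau<\mu$, let $y=-q/(1-q)=(\mu-\tau)/(\mu+\tau)$. Since $1-q>1$,

$$P_\tau(z)\le(1-q)^{|A|}(-\theta'y+y^2)\le-\theta'y/2\qquad\text{if }y\le\theta'/2.$$

Suppose that $\tau\le\mu-\xi$. Some $\tau'\in[\tau,\mu)$ has $y=\xi/2$, so $P_{\tau'}(z)\le-2\kappa$. On the set $A$, the function $P_{\tau'}$ is obtained from $P_\tau$ by adding noise. Its values are therefore convex combinations of those of $P_\tau$, and some value of $P_\tau$ is at most $-2\kappa$. For $\tau\ge\mu$, in contrast, all values are nonnegative.

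Take a grid on $[\mu_0,1]$ of mesh at most $\xi$, including the endpoints. Choose its smallest point $\tau$ for which $\hat P_\tau\ge-\kappa$ on all cells of at most $k+1$ events. Then $|\tau-\mu|\le\xi$.

In both cases, summing cells estimates every probability on at most $d$ coordinates within $\eta/4$. Consequently

$$|\hat\Delta-\Delta|\le\eta\quad\text{for every triple.}\tag{2}$$

**Step 3: the elimination loop.** This step uses only $L$-stability, $L\ge2$ and (2). It remains valid for $\eta=0$.

First, at every stage,

$$\Delta(c,t_c|_R,T)\le6L^k\eta\qquad\text{for }c\in R\text{ and test sets }T\subseteq R\cap[c-1].\tag{3}$$

To see this, fix $c$ and $T$ and follow the earlier stages. The defect starts at zero, and the template changes at most $k$ times. At each change, (B) and (2) bound the new defect by $L$ times the old one plus $(2L+2)\eta\le3L\eta$. The result is at most $3L\eta(L^k-1)/(L-1)\le6L^k\eta$.

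Second, the loop never gets stuck. The event $v=\max R$, with template $t_v|_R$, passes (A) by (2) and (3). Test (B) is trivial for templates that do not depend on $v$. For the others it follows from stability and (2).

Third, if $(j,s_j)$ is selected from $R$, then

$$\Delta(j,s_j|_{[c]},T)\le8L^{2k}\eta=\zeta\qquad\text{for }c\ge j\text{ and test sets }T\subseteq(R\cap[c])\setminus\{j\}.\tag{4}$$

Indeed, (A) and (2) give $\Delta(j,s_j,T)\le8L^k\eta$. Set the arguments later than $c$ to zero, starting with the latest. Stability applies each time, and at most $k$ applications are needed.

**Step 4: from defects to entropy.** We claim that if $V(s)\subseteq T$ and $\Delta(j,s,T)\le\zeta$, then

$$H(X_j\mid s)\le H(X_j\mid X_T)+\omega,\qquad\text{where }\omega=2^{k+2}\zeta^{1/4}.\tag{5}$$

Let $\rho=\mathbb E\,|P(X_j=1\mid X_T)-P(X_j=1\mid s)|$. The cells with $s=0$ contribute at most $2\zeta$ in total. If a cell with $s=\ell\ge1$ contributes $w$, then $w\le P(s=\ell)$ and $wP(s=\ell)\le\zeta$, so $w\le\sqrt\zeta$. Hence $\rho\le2^{2k+2}\sqrt\zeta$.

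Binary entropy satisfies $|h(p)-h(p')|\le h(|p-p'|)\le2\sqrt{|p-p'|}$. Jensen's inequality now gives (5).

**Step 5: adding up the errors.** Define

$$W(R)=\sum_{c\in R}H(X_c\mid t_c|_R),$$

so that $W(G)=H(X)$ and $W(\emptyset)=0$. Suppose that $j$ is selected from $R$, and put $R'=R\setminus\{j\}$. For $c\in R$ with $c\ge j$, let

$$S_c=\big(V(s_j)\cap[c-1]\big)\cup\big(V(t_c)\cap R'\big).\tag{6}$$

This is a subset of $R'\cap[c-1]$ of size at most $2k$. For $c>j$, writing $S=S_c$, we obtain

$$\begin{aligned}
H(X_j\mid s_j|_{[c]})+H(X_c\mid t_c|_{R'})
&\le H(X_j\mid X_S,X_c)+H(X_c\mid X_S)+2\omega\\
&=H(X_j\mid X_S)+H(X_c\mid X_S,X_j)+2\omega\\
&\le H(X_j\mid s_j|_{[c-1]})+H(X_c\mid t_c|_R)+2\omega.
\end{aligned}$$

The first line uses (5), with (4) and with (3) at stage $R'$. The second is the chain rule. The third holds because each template is a function of the corresponding conditioning variables. In the same way,

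$$H(X_j\mid s_j|_{[j]})\le H(X_j\mid X_{S_j})+\omega\le H(X_j\mid t_j|_R)+\omega.$$

Add these inequalities. The terms in $s_j$ telescope, since $s_j|_{[c]}=s_j|_{[c-1]}$ for $c\notin R$. Also $t_c|_R=t_c|_{R'}$ for $c<j$. Thus $H(X_j\mid s_j)+W(R')\le W(R)+2n\omega$. Summing over the stages gives

$$\sum_jH(X_j\mid s_j)\le H(X)+2n^2\omega.\tag{7}$$

**Step 6: total variation.** Let $p_j$ be the probability under $P$ that $X_j=1$, given all its predecessors in the output order. Let $a_j=P(X_j=1\mid s_j)$, and let $\hat a_j$ be the output probability.

By the chain rule, $\sum_jH(X_j\mid s_j)-H(X)$ is the sum of the expected Kullback–Leibler divergences between the Bernoulli laws with means $p_j$ and $a_j$. Pinsker's inequality, Cauchy–Schwarz and (7) give

$$\sum_j\mathbb E|p_j-a_j|\le n^{3/2}\sqrt\omega.$$

In $\mathbb E|a_j-\hat a_j|$, level zero contributes at most $\zeta$, by (4). Each other level contributes at most $\eta$, by Step 2. Coupling $P$ and $Q$ one event at a time yields

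$$d_{TV}(P,Q)\le\sum_j\mathbb E|p_j-\hat a_j|\le n^{3/2}\sqrt\omega+n(\zeta+2^k\eta)\le\varepsilon.$$

The loop makes $O(nN^2)$ comparisons. The stated costs follow from Step 2 and the values of $L$ and $\eta$. ∎

### B.2 Correctness and expressivity

**Theorem 2 (Exact recovery).** *In Theorem 1(ii), let the network be Boolean and non-degenerate, and take $r=1$. Suppose that every possible cell on at most $2k+2$ events has probability at least a given $\delta>0$. Replace $\zeta$ by $\min\{\zeta,\delta^4/4\}$, which multiplies the cost bound by $\delta^{-O(1)}$.*

*Then, with probability at least $1-\beta$, the output order and patterns are those of a network equivalent to the true one. The output labels are within $\varepsilon$ of that network's labels.*

*Proof.* We work on the event that the estimates in Step 2 are accurate.

**A small defect determines the pattern.** Suppose that $V(s)\subseteq T$ and $\Delta(i,s,T)\le\delta^4/4$. Then, over the possible cells $u$ on $T$:

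- **(a)** $s(u)=1$ if and only if $P(X_i=1\mid u)>0$.
- **(b)** Any two positive values of $P(X_i=1\mid u)$ differ by at most $\delta^2/2$.

Indeed, $P(X_i=1,s=0)$ is below $\delta$, so it is zero. Thus $P(X_i=1\mid s=1)\ge P(X_i=1)\ge\delta$. If $s(u)=1$, then $P(X_i=1\mid u)$ differs from this value by at most $\Delta/(P(u)P(s=1))\le\delta^2/4$. Both claims follow.

**The induction.** We show that at stage $R$ the true network is equivalent to the following one. The events $c\in R$ come first, in their true order, with patterns $t_c|_R$. The removed events follow, with their output order and patterns. This holds for $R=G$.

Let $j$ be selected, and use $R'$ and the sets (6). In the current network, $P(X_j=1\mid X_{S_j})$ is a positive multiple of $t_j|_R$. By (4) and (a), we may rewrite the pattern of $j$ as $s_j|_{[j]}$.

We now move $j$ past the later members of $R$, one at a time. Suppose that $j$ immediately precedes $c$, and has pattern $\chi=s_j|_{[c-1]}$ and label $a$. Let $c$ have pattern $\varphi=t_c|_R$ and label $b$. Both labels are at least $\delta$, since a label is at least the probability of its event.

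Let $\varphi_0$ and $\varphi_1$ be obtained from $\varphi$ by setting $x_j$ to $0$ and $1$. Thus $\varphi_0=t_c|_{R'}$. The functions $\chi,\varphi_0,\varphi_1$ depend only on $S=S_c$, and $S$ precedes $j$ in the current network. For a possible cell $u$ on $S$,

$$P(X_c=1\mid u)=b\,\big[(1-a\chi)\varphi_0+a\chi\varphi_1\big].$$

By (3) at stage $R'$, claims (a) and (b) apply to $(c,\varphi_0,S)$. By (4), they apply to $(j,s_j|_{[c]},S\cup\{c\})$. In particular, $\varphi_0(u)=0$ implies $\chi(u)\varphi_1(u)=0$. Call a possible cell *exclusive* if $\chi=\varphi_0=1$ and $\varphi_1=0$ on it.

*Case 1: no cell is exclusive.* Then $\varphi_1=\varphi_0$ on every possible cell with $\chi=1$. Since $X_j=1$ implies $\chi=1$, we have $\varphi=\varphi_0$ almost surely. A rewriting gives $c$ the pattern $\varphi_0$ and places it before $j$.

*Case 2: some cell $u^*$ is exclusive.* Then $P(X_c=1\mid u^*)=(1-a)b$. This is positive, and hence at least $\delta$.

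A possible, non-exclusive cell with $\varphi_0=1$ would give the value $b$. The difference $ab\ge\delta^2$ contradicts (b), so there is no such cell. Next,

$$P(X_j=1\mid u^*,X_c=0)=\frac a{1-(1-a)b}\ge a+a(1-a)b\ge a+\delta^2.$$

On a possible cell with $\chi=1$ and $\varphi_0=0$, the event $c$ cannot occur. The corresponding conditional probability would then be $a$, again contradicting (b).

Every possible cell is therefore exclusive or has $\chi=\varphi_0=0$. Almost surely, $\varphi_0=\chi$ and $\varphi=\chi\wedge\neg x_j$. A rewriting, an exchange and a second rewriting place $c$ before $j$, with pattern $\varphi_0$.

In both cases, the new pattern of $j$ depends only on $S\cup\{c\}$. By (a), we may rewrite it as $s_j|_{[c]}$. Once $j$ has passed all later members of $R$, it has pattern $s_j$, and each $c\in R'$ has pattern $t_c|_{R'}$. This completes the induction.

Finally, the label of $j$ in the resulting network is $P(X_j=1\mid s_j=1)$. By Step 6, its estimate has error at most $\eta/\delta\le\varepsilon$. ∎

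**Theorem 3 (Identifiability).** *Let $M$ be a non-degenerate Boolean network of any arity whose labels are algebraically independent over $\mathbb Q$, as holds for almost all labels. Let $M'$ be any Boolean network on the same events.*

*(i) The two networks have the same law if and only if they are equivalent.*

*(ii) Suppose that the law of $M$ is not a product distribution. If $M$ and $M'$, under noise rates $\nu,\nu'<1$, give the same law of $Y$, then $\nu=\nu'$ and the networks are equivalent.*

*Proof.* (i) Equivalent networks have the same law, by Appendix A. Conversely, suppose that the laws agree. Each $\alpha_j=P(X_j=1)/P(\varphi_j=1)$ lies in the field generated over $\mathbb Q$ by the $n$ labels of $M'$. Those labels are therefore also algebraically independent. In particular, they lie in $(0,1)$.

Take $k=n$ and $r=1$. In either network, each term of a defect is an integer polynomial in the labels. If it vanishes at the actual labels, it vanishes identically, and so also at $\alpha_v=0$. By Step 1, whenever the right side in Definition 2 is zero, the left side is zero too. There are finitely many triples, so both networks are $L$-stable for some $L\ge2$.

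Run Algorithm 1 with exact probabilities and $\eta=0$. If $R$ is an initial segment of the order of $M'$, then its last event, with its pattern in $M'$, passes (A). It passes (B) by the stability of $M'$. The order and patterns of $M'$ are thus a possible output.

The induction in Theorem 2 uses only (3), (4) and $\zeta\le\delta^4/4$. These hold here with $\zeta=0$. So $M$ is equivalent to a network with the order and patterns of $M'$. Its labels are determined by these patterns and the law, so it is $M'$.

(ii) Noise of rate below one acts invertibly on laws, and a law is a product exactly when its noisy version is. If $\nu\ne\nu'$, the law of one network is obtained from that of the other by adding noise of positive rate, so it has full support. A Boolean network with full support has all patterns identically true, so its law is a product. Both laws would then be products, a contradiction. Hence $\nu=\nu'$, and (i) applies. ∎

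**Corollary 1 (Uniqueness).** *Let $M$ be as in Theorem 3. Its law determines all labels, and all patterns on possible genotypes, if and only if no two distinct events satisfy $\varphi_c=\varphi_j\wedge\neg x_j$ almost surely. In every case, it determines the label and pattern of each event that can co-occur with every other event.*

*Proof.* Rewritings preserve almost sure identities between patterns. If there is no such pair, no exchange ever becomes available.

If there is such a pair, then $j$ precedes $c$. Otherwise $\varphi_c$ would be determined before $X_j$, which is still random when $\varphi_j=1$. A rewriting places $c$ immediately after $j$, and an exchange then changes its label.

Finally, an exchange alters only two mutually exclusive events. ∎

### B.3 Hardness

**Theorem 4 (Worst-case labels).** *Let $\varepsilon_0=2^{-24}$. Suppose that a polynomial-time algorithm, given noise-free samples from any Boolean network of arity 12 with labels in $\{1/4,1/3,1/2\}$, returns with probability at least $2/3$ a Boolean network of any arity within total variation $\varepsilon_0$. Then $\mathrm{NP}=\mathrm{RP}$.*

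*Proof.* Deciding whether a graph of maximum degree four is 3-colorable is NP-complete [19]. Take such a graph, without isolated vertices. Introduce an event for each vertex, and two events $y_e,z_e$ for each edge $e=uv$. Put $K_e=\{u,v,z_e\}$.

**The distribution.** Scan the edges in a fixed order. If no earlier edge meeting $e$ has been selected, select $e$ with probability $1/2$. Let $y_e$ record this selection. The selected edges form a matching, and $P(y_e=1)\ge2^{-7}$ because $e$ meets at most six edges.

Independently for each selected edge $e$, choose uniformly among four outcomes: one of the three members of $K_e$ is present, or none is. All remaining events are absent. This law $P$ can be sampled without knowing a coloring.

**A coloring gives a network.** Give $z_e$ the color missing from the ends of $e$. List the events $y_e$ first. Then list the three color classes, with labels $1/4$, $1/3$ and $1/2$. The pattern of a colored event $w$ says that some $e$ with $w\in K_e$ is selected and that no earlier member of $K_e$ is present. This network has arity at most $4+8=12$, and its law is $P$.

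**A network gives a coloring.** Let $Q$ be the law of a Boolean network with patterns $\psi_w$ and labels $b_w$, and suppose that $d_{TV}(P,Q)\le\varepsilon_0$. We use the order of this network.

*First, $1-b_{y_e}\ge2^{-14}$.* The genotypes with $y_e=1$ and all of $K_e$ absent have total $P$-probability at least $2^{-9}$. Changing $y_e$ to zero multiplies the probability of each by at least $4\cdot2^{-6}$. The pattern $\psi_{y_e}$ has the same value before and after this change, so it disagrees with $y_e$ on one genotype of each pair. Hence $P(y_e\ne\psi_{y_e})\ge2^{-13}$. On the other hand, $Q(y_e\ne\psi_{y_e})\le1-b_{y_e}$. The claim follows.

*Second, $w$ follows every $y_e$ with $w\in K_e$.* Otherwise, let $y_e$ be the last of these selection events. Let $E$ say that $w$ is present and its other selection events are absent. Then $P(E)\ge2^{-9}$, and $E$ is determined before $y_e$. Therefore

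$$Q(E,y_e=0)\ge2^{-14}(2^{-9}-\varepsilon_0)>\varepsilon_0.$$

But $P(E,y_e=0)=0$, a contradiction.

*Third, $b_w$ determines the position of $w$ in each $K_e$ containing it.* Suppose that $i\in\{0,1,2\}$ members of $K_e$ precede $w$. Let $E$ now say that $y_e=1$ and these members are absent, so $P(E)\ge2^{-8}$.

Given $y_e=1$, the outcome on $K_e$ is independent under $P$ of all events outside $K_e$. On $E$, the conditional probability of $w$ given its predecessors is therefore $1/(4-i)$. For any $F\subseteq E$ determined by those predecessors, comparison with $Q$ gives

$$\Big|\frac{P(F)}{4-i}-b_w\,P(F,\psi_w=1)\Big|\le2\varepsilon_0.$$

Taking $F=E\cap\{\psi_w=0\}$ shows that this set has probability at most $8\varepsilon_0$. The set $F=E\cap\{\psi_w=1\}$ then has probability at least $2^{-9}$, and it gives $|b_w-1/(4-i)|\le2^{-14}$.

The three values $1/(4-i)$ are at least $1/12$ apart, so $i$ depends only on $w$. The two ends of an edge $e$ occupy different positions in $K_e$. These positions thus form a proper 3-coloring.

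To decide colorability, run the learner on samples from $P$ for its allotted time. Read the positions from the output order, and accept if they form a proper coloring. This accepts a colorable graph with probability at least $2/3$ and never accepts any other graph. ∎
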